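# How Many Units per Experiment? Sharp Limits for Jackknife Instrumental Variable Estimation of Surrogate Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric jackknife instrumental variable methods learn a surrogate index from $K$ experiments of $n$ units each by pairing units within an experiment. We determine how much can be gained by going beyond pairs. We take $n$ fixed, bounded outcomes, a bounded convex symmetric class of structural functions, and experiments drawn from a population with overlapping surrogate distributions. For each such first stage, which the estimator may know, we find the minimax risk for a long-term mean up to constants. It is a modulus of continuity in which a unit's instrument is the list of the other $n-1$ surrogates in its experiment.

For classes with dense span and a square-integrable density ratio, the population form of the strong identification condition used by Bibaut, Kallus and Lal is necessary and sufficient for root-$K$ estimation when $n=2$. Each further unit weakens the condition. Positive exponents $r_n$ occur as minimax rates $K^{-r_n+o(1)}$ if and only if $r_2\le r_3\le\cdots\le\min(2r_2,1/2)$. Thus one extra unit, at any prescribed experiment size, can raise the exponent from $1/4$ to $1/2$. When old and new experiments shift a wrapped Gaussian surrogate, with a shift density bounded above and below, the exponent over bounded structural functions is $(n-1)/(2n)$. A higher-order jackknife attains it without knowing the first stage. With wrapped Laplace noise, extra units change only constants.

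## 1 Introduction

Suppose that $K$ past experiments each contribute $n$ units. For each of the $N=nK$ units we record a short-term surrogate $S$, a long-term outcome $Y$, and the label $A$ of its experiment. The nonparametric instrumental variable (NPIV) model (Newey and Powell, 2003) posits a function $h$ with

$$
\mathbb E[Y-h(S)\mid A]=0. \tag{1}
$$

If this relation extends to a new treatment, then $h$ is a surrogate index (Athey et al., 2019) that tolerates confounding between $S$ and $Y$. The long-term mean under the new treatment is then $\theta(h)=\mathbb E[h(S^{\rm new})]$. We study the many-weak-IV regime, where $K\to\infty$ and $n$ stays fixed.

For linear $h$, jackknife IV estimation removes the bias of two-stage least squares in this regime (Angrist et al., 1999). Bibaut, Kallus and Lal (2024), henceforth BKL, introduce a nonparametric version, npJIVE. Their criterion and their debiased estimator both multiply quantities from two different units. The basic identity is

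$$
\mathbb E[\xi(S')\{Y-h(S)\}]=0, \tag{2}
$$

where $S'$ comes from a second unit of the same experiment. At fixed $n$, their bound on the squared projected error is of order at least $K^{-1/2}$. Their inference result uses a strong identification condition. Van der Laan, Kallus and Bibaut (2025) extend the method and develop an efficiency theory for it. Their instrument is again a within-experiment average of a function of one surrogate.

Identity (2) involves only two units, however large the experiment is. It remains true when $\xi(S')$ is replaced by any function of the other $n-1$ surrogates. Since $n$ is fixed, one might expect this change to affect only constants. We show that it can change the exponent of convergence, and we determine by exactly how much.

Our setting has bounded outcomes, a bounded convex symmetric class for $h$, and experiments drawn independently from a population. Except in Proposition 3, we fix $n$ and assume overlap between the surrogate distributions. The paper is organized around the following results.

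1. In Section 2, we find the minimax risk up to constants for every known first stage. Functions of the other units' surrogates suffice as instruments. In contrast, estimators based on (2) with deterministic nuisances cannot improve on the rate for $n=2$.
2. In Section 3, we give a necessary and sufficient condition for root-$K$ estimation, for classes with dense span and a square-integrable density ratio. It is strong identification when $n=2$. We then characterize all positive sequences of rate exponents that can occur as $n$ varies.
3. In Section 4, we give a higher-order jackknife estimator that does not know the first stage. It is minimax up to logarithms when the surrogate densities are bounded above and below and have exponentially accurate approximations in a known basis.
4. In Section 5, we treat experiments that shift a surrogate on the circle. For Gaussian noise, a shift density bounded above and below, and a new experiment of the same form, the rate over bounded structural functions is $K^{-(n-1)/(2n)+o(1)}$. For Laplace noise, every fixed $n$ has the same rate as $n=2$.

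The closest earlier lower bound is that of Mikusheva and Sun (2022). In the linear model with unrestricted first-stage coefficients, they show that consistent testing requires a concentration parameter of larger order than $\sqrt K$. Our bounds hold separately for each population of first stages, which is what exposes the role of $n$. Lower bounds for NPIV with an observed instrument include Chen and Reiss (2011) and, for drifting operators, Han, Lane and Sokullu (2026). In our problem, the relevant operator itself depends on the experiment size.

Several ingredients come from earlier work. The use of a modulus of continuity and its dual linear estimator follows Donoho and Liu (1991) and Donoho (1994); see also Polyanskiy and Wu (2019). Regressing one replicate on the others appears in empirical Bayes estimation (Coey and Cunningham, 2019; Ignatiadis et al., 2023). Vandermeulen and Scott (2019) find group-size thresholds for identifying finite mixtures. Our main new step is a confounded alternative whose full likelihood, including all interactions between outcomes, is controlled by a single leave-one-out regression.

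## 2 The Minimax Risk for NPIV with Many Weak IVs

Experiment $a$ has an unobserved type $Z_a$, and $Z_1,\dots,Z_K$ are i.i.d. with law $\pi$. Given $Z_a=z$, the observations $(S_{ai},Y_{ai})$, $i=1,\dots,n$, are i.i.d. with law $P_z$. Experiments are independent, $n\ge2$, and $|Y|\le1$. Write $p_z$ for the surrogate marginal of $P_z$. We call $(\pi,(p_z))$ the *first stage*.

Let $\mathcal H$ be a nonempty convex class of functions with $\mathcal H=-\mathcal H$ and $\|g\|_\infty\le1$ for all $g\in\mathcal H$. Let $Q$ be the law of $S^{\rm new}$, so that $\theta(g)=\int g\,dQ$. For a given first stage, the model consists of all $(h,(P_z))$ with these marginals, $h\in\mathcal H$, and $\mathbb E[Y-h(S)\mid Z]=0$. Its minimax risk is

$$
\mathfrak R_{n,K}=\inf_{\hat\theta}\ \sup_{(h,(P_z))}\big(\mathbb E[\hat\theta-\theta(h)]^2\big)^{1/2}.
$$

The estimator may know $Q$ and the first stage, but it does not see the types. Lower bounds therefore also apply when $Q$ and the first stage are unknown. They apply as well to the worst case over fixed lists of experiments, the sampling scheme of BKL's theory, because a maximum dominates an average.

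Let $S_0,S_1,\dots$ be i.i.d. from $p_Z$ given $Z$, and let $F_m$ be the law of $S_{1:m}=(S_1,\dots,S_m)$. Define

$$
Tg=\mathbb E[g(S_0)\mid Z],\qquad J_mg=\mathbb E[g(S_0)\mid S_{1:m}]=\mathbb E[Tg(Z)\mid S_{1:m}].
$$

Here $T$ is the population version of BKL's operator $\mathcal T_K$. The operator $J_m$ uses $m$ other units as the instrument. Unless indicated otherwise, norms are $L_2$ norms under the law of the argument. Put

$$
\omega_m(\delta)=\sup\{\theta(g):g\in\mathcal H,\ \|J_mg\|\le\delta\}.
$$

### 2.1 Analysis of the minimax risk

**Assumption 1 (Overlap).** There are a probability measure $\mu$ and $\kappa\in(0,1]$ such that $p_z\ge\kappa\mu$ for every $z$.

This holds, for example, if a fraction $\kappa$ of units have surrogates that no treatment affects.

**Theorem 1 (Minimax risk).** *Under Assumption 1, for all $n\ge2$ and $K\ge1$,*

$$
\frac{\kappa}{9\sqrt n}\,\omega_{n-1}(K^{-1/2})\ \le\ \mathfrak R_{n,K}\ \le\ \sqrt2\,\omega_{n-1}(K^{-1/2}).
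$$

*The upper bound is attained by an estimator $K^{-1}\sum_a q(S_{a2},\dots,S_{an})Y_{a1}$ with deterministic $q$.*

No smoothness, completeness or source condition is required. The same index $n-1$ appears on both sides. This matters because, as Theorem 5 shows, consecutive moduli can have different exponents.

A unit's own surrogate and the other units' outcomes also carry information about the experiment's type. The theorem says that, in the worst case over confounding, this information is worth only a constant factor.

### 2.2 What pairs can achieve

Averaging BKL's one-step estimator over all ordered pairs gives

$$
\tilde\theta=\theta(h_1)+\frac1{Kn(n-1)}\sum_{a}\sum_{i\ne j}\xi(S_{aj})\{Y_{ai}-h_1(S_{ai})\}. \tag{3}
$$

**Proposition 2 (The limit of pairing).**

*(a) For any deterministic $h_1\in\mathcal H$ and $\xi\in L_2(F_1)$, the worst-case root mean squared error of (3) is at least $\omega_1(K^{-1/2})/(n+2)$.*

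*(b) Suppose Assumption 1 holds. Enlarge the model by requiring only that units be pairwise independent given their type, each with law $P_z$. The minimax risk over all estimators then lies between $\kappa^n\omega_1(K^{-1/2})/(18n^2)$ and $\sqrt2\,\omega_1(K^{-1/2})$.*

In (a), the nuisances may be tuned to $K$, $Q$ and the true first stage, but they are not fitted to the data. Part (b) covers fitted procedures as well. It shows that any guarantee better than the rate for $n=2$ must use joint independence of three or more units.

### 2.3 Large experiments

The operators $J_m$ remain relevant for large experiments with small effects. If we allow some slack in $m$, the constants no longer depend on $n$.

**Proposition 3.** *Without any overlap assumption,*

$$
\mathfrak R_{n,K}\ge\tfrac18\,\omega_{2n-1}(N^{-1/2}).
$$

*If $\|Tg\|_\infty\le B/\sqrt n$ for every $g\in\mathcal H$, then also*

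$$
\mathfrak R_{n,K}\le\sqrt{B^2+3}\ \omega_{\lfloor n/2\rfloor}(N^{-1/2}).
$$

## 3 An Application: Surrogate Indices from Many Small Experiments

### 3.1 Background: range conditions

In this section, assume that $\alpha=dQ/dF_1$ exists and belongs to $L_2(F_1)$.

With an observed instrument, Severini and Tripathi (2012) show that $\alpha\in\mathcal R(T^*)$ is necessary for regular estimation at the parametric rate. Bennett et al. (2022) introduce the stronger condition $\alpha\in\mathcal R(T^*T)$, called strong identification, as a route to inference. Bennett et al. (2023) study related source conditions. Graham and Rotnitzky (2026) examine when such inference is locally uniform.

BKL observe that $\mathcal R(\mathcal T_K^*)=\mathcal R(\mathcal T_K^*\mathcal T_K)$ for each finite $K$. This equality does not control the norm of the debiasing nuisance as $K$ grows. It therefore leaves open which population condition permits root-$K$ estimation.

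### 3.2 Causal model

The hard distributions in Theorem 1 satisfy BKL's three causal assumptions: the structural mean relation, independence of potential outcomes given a confounder, and randomization. Appendix B.1 gives explicit potential outcomes, with $\mathbb E[Y(s)]=h(s)$ and no direct effect of treatment. The lower bound is therefore a bound for the causal long-term mean.

We do not claim it for smaller models, such as those requiring $Y-h(S)$ to be fully independent of the experiment.

### 3.3 Strong identification and identification of order $n$

**Definition.** The target is *identified of order $n$* if some $q\in L_2(F_{n-1})$ satisfies

$$
\mathbb E[q(S_2,\dots,S_n)\mid S_1]=\alpha(S_1).
$$

Since $\mathbb E[\xi(S_2)\mid S_1]=T^*T\xi(S_1)$, order two is exactly strong identification. Order $n$ implies order $n+1$. Every finite order implies $\alpha\in\mathcal R(T^*)$, as one sees by conditioning $q$ on $Z$.

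**Theorem 4 (Root-$K$ estimability).** *Fix $n\ge2$. Suppose Assumption 1 holds, $\alpha\in L_2(F_1)$, and the span of $\mathcal H$ is dense in $L_2(F_1)$. If the target is identified of order $n$, then $\mathfrak R_{n,K}=O(K^{-1/2})$. Otherwise $\sqrt K\,\mathfrak R_{n,K}\to\infty$.*

The necessity statement covers irregular estimators too. Moreover, no smoothness restriction that leaves $\mathcal H$ with dense span can weaken the condition. For $n=2$, strong identification cannot be relaxed at all.

### 3.4 The possible rates

We next describe every way in which a polynomial rate can depend on the experiment size.

**Theorem 5 (All rate sequences).** *Let $(r_n)_{n\ge2}$ be positive numbers. There exist a first stage satisfying Assumption 1, a class $\mathcal H$ and a target law $Q$ such that*

$$
\mathfrak R_{n,K}=K^{-r_n+o(1)}\quad\text{for every fixed }n\ge2
$$

*if and only if*

$$
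r_2\le r_3\le\cdots\le\min(2r_2,\,1/2). \tag{4}
$$

*Under (4), one may take $S\in[0,1]$, all old and new surrogate densities between $1/2$ and $3/2$, and $\mathcal H$ equal to all functions bounded by one. In this example, $\mathfrak R_{n,K}\asymp K^{-1/2}$ whenever $r_n=1/2$.*

Going beyond pairs can thus double the exponent, and can never do more. Two cases are worth recording.

* For any $n_0\ge2$, take $r_n=1/4$ for $n\le n_0$ and $r_n=1/2$ afterwards. Experiments of size $n_0$ have the same exponent as pairs, and one more unit gives the parametric rate. In particular, the orders of identification are all distinct.
* Take $r_n=1/4$ for every $n$. Our example then has $\alpha=T^*q$ for a bounded $q$, so observing the types would permit root-$K$ estimation. No fixed experiment size improves the exponent $1/4$.

The construction splits a bit of the experiment's type into shares, as in parity-based secret sharing. Each factor of a product instrument can supply only one share. This is deliberately artificial, but Section 5 shows that the exponent also depends on $n$ under Gaussian noise.

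## 4 Estimation with an Unknown First Stage

The optimal instrument in Theorem 1 depends on the first stage. We now remove that dependence for smooth families of surrogate distributions.

**Assumption 2 (Bounded densities).** For a known probability measure $\mu$, each $p_z$ has a density, also written $p_z$, with $\kappa\le p_z\le1/\kappa$.

Let $\phi=(\phi_1,\dots,\phi_D)$ be orthonormal in $L_2(\mu)$, and let $\Pi$ project onto its span. Write $\varepsilon_D=\mathbb E\|p_Z-\Pi p_Z\|_{L_2(\mu)}$. Define

$$
\widehat G(g)=\frac1N\sum_{a=1}^K\sum_{i=1}^n\{Y_{ai}-\Pi g(S_{ai})\}\bigotimes_{j\ne i}\phi(S_{aj}).
$$

The *higher-order jackknife estimator* $\hat h$ is a measurable minimizer of the Euclidean norm of $\widehat G(g)$ over $\mathcal H$, up to tolerance $K^{-1/2}$. This is a convex problem, and it does not involve $Q$.

**Theorem 6 (Oracle inequality).** *Under Assumption 2, there is $C=C(n,\kappa)$ such that, throughout the model,*

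$$
\big(\mathbb E\|J_{n-1}(\hat h-h)\|^2\big)^{1/2}\le C\big(\sqrt{D^n/K}+\varepsilon_D\big).
$$

*Consequently, for every $Q$,*

$$
\big(\mathbb E[\theta(\hat h)-\theta(h)]^2\big)^{1/2}\le C\big(D^{n/2}+\sqrt K\,\varepsilon_D\big)\,\mathfrak R_{n,K}.
$$

If $\varepsilon_D$ decays exponentially, the choice $D\asymp\log^2K$ loses only a factor $O(\log^nK)$. One fitted index then works for every new treatment, and $h$ need not be smooth. We do not claim this optimality for rough unknown first stages.

If $Q$ is replaced by the empirical law of $n'$ independent new surrogates, the root mean squared error increases by at most $1/\sqrt{n'}$.

## 5 Location-Shift Experiments

In BKL's first simulation, each experiment shifts the surrogate by a random amount. We study this structure on the circle:

$$
S=Z+V\pmod{2\pi},\qquad V\text{ independent of }Z.
$$

Let $\mu$ be uniform, and suppose that $V$ has a density $f$ bounded above and away from zero. Write $\hat f(k)$ for its Fourier coefficients.

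**Theorem 7 (The noise determines the value of extra units).** *Fix $n\ge2$.*

*(a) Suppose $|\hat f(k)|\asymp(1+|k|)^{-\nu}$ for some $\nu>1/2$, as for wrapped Laplace noise. For every shift distribution, class $\mathcal H$ and target $Q$,*

$$
\mathfrak R_{n,K}\asymp\mathfrak R_{2,K}.
$$

*Under the hypotheses of Theorem 4, strong identification is therefore necessary and sufficient for root-$K$ estimation.*

*(b) Suppose $\hat f$ never vanishes and $|\hat f(k)|=\exp\{-(c+o(1))|k|^\nu\}$, with $c>0$ and $\nu>1$. Suppose $Z$ has a density bounded above and away from zero. Let $Q$ be the law of $\gamma+V$ for a fixed shift $\gamma$. If $\mathcal H$ contains a ball of $C^j$ about zero for some finite $j$, then*

$$
\mathfrak R_{n,K}=K^{-r_n+o(1)},\qquad r_n=\frac1{2+2(n-1)^{1-\nu}}.
$$

*The estimator of Section 4, with a trigonometric basis and $D\asymp\log^2K$, satisfies $\mathbb E\|T(\hat h-h)\|_\infty^2\le K^{-2r_n+o(1)}$ uniformly over the model.*

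*(c) Suppose $V$ is wrapped Gaussian and $Z$ is uniform. Under the hypotheses of Theorem 4, root-$K$ estimation is possible if and only if*

$$
\alpha\in\mathcal R\big((T^*T)^{\beta_n}\big),\qquad\beta_n=\frac n{2(n-1)}.
$$

For Gaussian noise, parts (b) and (c) give the following values.

| Units per experiment | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| Minimax exponent $r_n$ | $1/4$ | $1/3$ | $3/8$ | $9/20$ |
| Source exponent $\beta_n$ | $1$ | $3/4$ | $2/3$ | $5/9$ |

In the Gaussian case of (b), the squared projected error of $\hat h$ is at most $K^{-(n-1)/n+o(1)}$. The supremum norm dominates BKL's empirical projected norm, so this improves on the order $K^{-1/2}$ for every $n\ge3$. By Proposition 2, the estimators (3) cannot exceed the exponent $1/4$ for any fixed $n$.

The gain has a simple explanation. Gaussian noise of variance $\sigma^2$ attenuates frequency $k$ by $e^{-\sigma^2k^2/2}$. A product of features of frequency $k/m$ from $m$ different units also has frequency $k$ in $Z$, but is attenuated only by $e^{-\sigma^2k^2/(2m)}$. When the attenuation is polynomial, splitting a frequency gains at most a constant.

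## Appendix A. Proofs of the Minimax Bounds

### A.1 The modulus and its dual instrument

**Lemma 8.** *For $g\in\mathcal H$, $m\ge1$, $\delta>0$ and $C\ge1$,*

$$
\|Tg\|^2\le\|J_1g\|\le\|J_mg\|\le\|J_{m+1}g\|\le\|Tg\|, \tag{5}
$$

$$
|\theta(g)|\le\omega_m(\delta)\big(1+\|J_mg\|/\delta\big),\qquad\omega_m(\delta/C)\ge\omega_m(\delta)/C. \tag{6}
$$

*Moreover, there is $q\in L_2(F_m)$ with*

$$
\|q\|\le\omega_m(\delta)/\delta,\qquad\sup_{g\in\mathcal H}|\theta(g)-\langle q,J_mg\rangle|\le\omega_m(\delta). \tag{7}
$$

*Proof.* We have $\|Tg\|^2=\mathbb E[g(S_0)g(S_1)]=\langle g,J_1g\rangle\le\|J_1g\|$. The rest of (5) is conditional Jensen.

The class $\mathcal H$ is closed under multiplication by scalars in $[-1,1]$. Rescaling $\pm g$ by $\min(1,\delta/\|J_mg\|)$ gives the first part of (6). Rescaling by $1/C$ gives the second.

Write $\omega=\omega_m(\delta)$. By (6),

$$
\sup_{g\in\mathcal H}\ \min_{\|q\|\le\omega/\delta}\{\theta(g)-\langle q,J_mg\rangle\}\le\omega.
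$$

Sion's (1958) theorem allows the exchange of supremum and minimum for a separately continuous, separately affine function on two convex sets, one of them compact. Apply it with the weak topology on the ball and the supremum norm on $\mathcal H$. Symmetry of $\mathcal H$ supplies the absolute value in (7). ∎

We also use a standard two-point bound. Suppose two elements of the model have targets $0$ and $\vartheta$, and their single-experiment laws have chi-squared divergence at most $1/(4K)$. The divergence for $K$ experiments is then at most $e^{1/4}-1<1$. If an estimator has root mean squared error at most $R$ at both, Cauchy–Schwarz gives $|\mathbb E_1\hat\theta-\mathbb E_0\hat\theta|\le R$. Each bias is also at most $R$, so

$$
R\ge|\vartheta|/3. \tag{8}
$$

The *null law* below has $h=0$ and outcomes that are independent fair signs, independent of the types and surrogates.

### A.2 Proof of Theorem 1

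**Upper bound.** Take $q$ from (7) with $m=n-1$ and $\delta=K^{-1/2}$. Conditional independence gives

$$
\mathbb E[q(S_{2:n})Y_1]=\mathbb E[q(S_{2:n})Th(Z)]=\langle q,J_{n-1}h\rangle.
$$

The estimator's absolute bias is at most $\omega_{n-1}(\delta)$. Its variance is at most $\|q\|^2/K\le\omega_{n-1}(\delta)^2$.

**The alternative.** Take $g_0\in\mathcal H$ with $\|J_{n-1}g_0\|\le K^{-1/2}$. Set $b=\kappa/(3\sqrt n)$, $g=bg_0$ and $t=Tg$. For $y\in\{-1,1\}$, define

$$
P_z(ds,y)=\tfrac12\{p_z(ds)+y\,t(z)\mu(ds)\}. \tag{9}
$$

This is a probability law because $|t|\le b\le\kappa$. Its surrogate marginal is $p_z$ and its outcome mean is $t(z)$. It therefore belongs to the model with $h=g$. The measure that carries the outcome signal is $\mu$, which does not depend on $z$.

Expand the $n$-fold product of (9) and average over $Z$. The law of one experiment is

$$
2^{-n}\sum_{I\subseteq[n]}\Big(\prod_{i\in I}y_i\Big)\ \mu^{\otimes I}\otimes\big(M_{|I|}\,F_{n-|I|}\big),\qquad M_\ell=\mathbb E[t(Z)^\ell\mid S_{\ell+1:n}]. \tag{10}
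$$

The second factor acts on the coordinates outside $I$. The term $I=\varnothing$ is the null law.

**Change of measure.** Let $|I|=\ell$ and $G=\mu^{\otimes I}\otimes F_{n-\ell}$. Overlap gives $W=dG/dF_n\le\kappa^{-\ell}$. Hence, for every $M\in L_2(F_{n-\ell})$,

$$
\int\Big(\frac{d(MG)}{dF_n}\Big)^2dF_n=\int M^2W\,dG\le\kappa^{-\ell}\|M\|^2. \tag{11}
$$

**Higher-order terms.** For $1\le\ell\le n$, conditional independence and the tower property give

$$
\begin{aligned}
M_\ell&=\mathbb E[g(S_1)\cdots g(S_\ell)\mid S_{\ell+1:n}]\\
&=\mathbb E\big[g(S_2)\cdots g(S_\ell)\,(J_{n-1}g)(S_{2:n})\mid S_{\ell+1:n}\big].
\end{aligned}
$$

Thus $\|M_\ell\|\le b^{\ell-1}\|J_{n-1}g\|$.

Distinct products of the $y_i$ are orthonormal under the null, conditionally on the surrogates. By (10), (11) and $\binom n\ell\le n\binom{n-1}{\ell-1}$,

$$
\begin{aligned}
\chi^2&\le\|J_{n-1}g\|^2\sum_{\ell=1}^n\binom n\ell\kappa^{-\ell}b^{2(\ell-1)}\\
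&\le\frac{b^2}K\cdot\frac n\kappa\Big(1+\frac{b^2}\kappa\Big)^{n-1}\le\frac{e^{1/9}}{9K}<\frac1{4K}.
\end{aligned}
$$

By (8), $\mathfrak R_{n,K}\ge b|\theta(g_0)|/3$. Take the supremum over $g_0$. ∎

### A.3 Proof of Proposition 2

(a) Let $R$ be the worst-case error. Under the null, condition on all surrogates. Since $\mathbb E[\xi(S_1)\xi(S_2)]=\|T\xi\|^2\ge0$,

$$
R^2\ge\frac1{Kn}\,\mathbb E\Big[\frac1{n-1}\sum_{j=2}^n\xi(S_j)\Big]^2\ge\frac{\|\xi\|^2}{Kn(n-1)}.
$$

Now take $Y=g(S)$, where $g\in\mathcal H$ and $\|J_1g\|\le K^{-1/2}$. The mean of $\tilde\theta$ differs from its null mean by $\langle\xi,J_1g\rangle$. Therefore $\theta(g)\le2R+\|\xi\|/\sqrt K\le(n+2)R$.

(b) For the upper bound, apply Theorem 1 to two units of each experiment.

For the lower bound, take $g_0\in\mathcal H$ with $\|J_1g_0\|\le K^{-1/2}$. Put $g=\kappa^ng_0/(6n^2)$ and $t=Tg$. Let $\Lambda_{z,j}$ be the product measure with $p_z$ in position $j$ and $\mu$ elsewhere. Given $Z=z$, use the joint law

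$$
2^{-n}\Big[p_z^{\otimes n}+t(z)\sum_iy_i\Big\{\sum_{j\ne i}\Lambda_{z,j}-(n-2)\mu^{\otimes n}\Big\}+t(z)^2\sum_{i<j}y_iy_j\,\mu^{\otimes n}\Big].
$$

Counted with multiplicity, the perturbation has at most $3n^2$ terms. Each is dominated in absolute value by $|t(z)|\kappa^{-n}p_z^{\otimes n}$, so the law is nonnegative. Summing and integrating out all but two units leaves the product of two copies of (9). Thus the law belongs to the enlarged model with $h=g$.

After averaging over $Z$, each perturbation term has the form in (11), with $M$ equal to $J_1g$, $\mathbb Et$ or $\mathbb Et^2$. By Jensen and (5), each of these has norm at most $\|J_1g\|$. Hence

$$
\sqrt{\chi^2}\le3n^2\kappa^{-n/2}\|J_1g\|\le\frac1{2\sqrt K}.
$$

Apply (8). ∎

### A.4 Proof of Proposition 3

Take $g_0\in\mathcal H$ with $\|J_{2n-1}g_0\|\le N^{-1/2}$, and put $g=g_0/2$. For each unit, draw an additional unobserved $S_i'\sim p_Z$, and let $Y_i$ be a sign with mean $g(S_i')$. This law belongs to the model with $h=g$.

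A sign with mean $x$ has Kullback–Leibler divergence at most $x^2$ from a fair sign. By the chain rule, the divergence of one experiment from the null is at most

$$
\sum_{i=1}^n\mathbb E\big(\mathbb E[Tg(Z)\mid S_{1:n},Y_{1:i-1}]\big)^2\le n\|J_{2n-1}g\|^2.
$$

The inequality holds because the conditioning variables are functions of at most $2n-1$ surrogate draws and independent randomization. The total divergence is at most $1/4$, so Pinsker's inequality bounds total variation by $1/2$. The two mean absolute errors of any estimator therefore sum to at least $|\theta(g)|/2$. One of them is at least $|\theta(g_0)|/8$.

For the upper bound, use (7) with $m=\lfloor n/2\rfloor$ and $\delta=N^{-1/2}$. Let $\bar Y_a$ average the last $n-m$ outcomes of experiment $a$, and estimate $\theta(h)$ by $K^{-1}\sum_aq(S_{a,1:m})\bar Y_a$. The absolute bias is at most $\omega_m(\delta)$. Since $\mathbb E[\bar Y_a^2\mid Z_a]\le(B^2+2)/n$, the variance is at most $(B^2+2)\omega_m(\delta)^2$. ∎

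## Appendix B. Proofs for Surrogate Indices

### B.1 Potential outcomes for the hard distributions

Use the notation of (9), so that $\|g\|_\infty\le b\le\kappa/3$. Let $U$ be uniform on $[-1,1]$. Set $Y(s)=1$ if $U\le g(s)$, and $Y(s)=-1$ otherwise. Then $\mathbb E[Y(s)]=g(s)$.

For $y=\pm1$, put

$$
H_{z,y}=\frac{(1-b-yg)\,p_z+y\,t(z)\mu}{1-b}.
$$

This measure has mass one. It is nonnegative because $(1-2b)\kappa\ge b$.

Under a treatment of type $z$, draw the potential surrogate from $p_z$ if $|U|\le b$, from $H_{z,1}$ if $U<-b$, and from $H_{z,-1}$ if $U>b$. The resulting law of $(S,Y)$ at $Y=y$ is

$$
\tfrac12(b+yg)\,p_z+\tfrac12(1-b)H_{z,y},
$$

which equals (9). Under the new treatment, draw $S\sim Q$ independently of $U$. Its long-term mean is $\theta(g)$.

Assign treatments independently of all these variables. Since $Y(s)$ is a function of $U$, it is independent of the potential surrogates given $U$. The choice $g=0$ gives the null law.

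### B.2 Proof of Theorem 4

For a bounded operator $B$ between Hilbert spaces,

$$
\alpha\in\mathcal R(B^*)\quad\Longleftrightarrow\quad|\langle\alpha,g\rangle|\le C\|Bg\|\ \text{ for some }C\text{ and all }g. \tag{12}
$$

The reverse implication follows by applying the Riesz theorem to $Bg\mapsto\langle\alpha,g\rangle$. With $m=n-1$, identification of order $n$ means $\alpha\in\mathcal R(J_m^*)$.

If this holds, then $\omega_m(\delta)\le C\delta$, and Theorem 1 gives the root-$K$ rate.

Conversely, suppose $\sqrt K\,\mathfrak R_{n,K}$ is bounded along a subsequence. Theorem 1 gives $\omega_m(\delta)\le C\delta$ along a sequence $\delta\to0$. By (6), $|\theta(g)|\le C\|J_mg\|$ on $\mathcal H$. Every element of the span of $\mathcal H$ is a multiple of an element of $\mathcal H$. The inequality therefore extends to the span, and by continuity to $L_2(F_1)$. Apply (12). ∎

### B.3 A formula for the leave-one-out norm

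Under Assumption 2, define $A_mg=\mathbb E[Tg(Z)\,p_Z^{\otimes m}]\in L_2(\mu^{\otimes m})$. The density $f_m$ of $F_m$ lies in $[\kappa^m,\kappa^{-m}]$, and $J_mg=A_mg/f_m$. With $Z'$ an independent copy of $Z$,

$$
\|J_mg\|^2\asymp\|A_mg\|_{L_2(\mu^{\otimes m})}^2=\mathbb E\big[Tg(Z)\,Tg(Z')\,\langle p_Z,p_{Z'}\rangle_\mu^m\big]. \tag{13}
$$

The implied constants are $\kappa^{\pm m}$.

Suppose now that $p_z$ is the translate by $z$ of a density $f$ on a compact abelian group, and that $\mu$ is Haar measure. For a character $\chi$, let $w(\chi)=|\hat f(\chi)|^2$. Parseval's identity gives $\langle p_z,p_{z'}\rangle_\mu=\sum_\chi w(\chi)\chi(z)\overline{\chi(z')}$, an absolutely convergent series. Thus

$$
\|J_mg\|^2\asymp\sum_\chi w^{*m}(\chi)\,\big|\mathbb E[Tg(Z)\chi(Z)]\big|^2,\qquad w^{*m}(\chi)=\sum_{\chi_1\cdots\chi_m=\chi}\ \prod_{i=1}^mw(\chi_i). \tag{14}
$$

If $Z$ is uniform, this becomes

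$$
\|J_mg\|^2\asymp\sum_\chi w(\chi)\,w^{*m}(\chi)\,|\hat g(\chi)|^2. \tag{15}
$$

### B.4 Proof of Theorem 5

**Necessity.** By (5),

$$
\omega_1(\delta^2)\le\omega_{m+1}(\delta)\le\omega_m(\delta).
$$

Theorem 1 then gives $r_n\le r_{n+1}\le2r_2$. The risk is nonzero, so $\omega_m(1)>0$. By (6), $\omega_m(\delta)\ge\delta\,\omega_m(1)$ for $\delta\le1$. Hence $r_n\le1/2$.

**Construction.** Assume (4), and put

$$
d_m=\frac1{2r_{m+1}},\qquad c_m=d_m-\frac{d_1}2,\qquad\eta_j=\frac{e^{-j^{1/3}}}{4j^4}.
$$

Then $d_m\ge1$, and $(c_m)$ is nonnegative and nonincreasing.

Consider the group of sign sequences with coordinates $s_j$ for $j\ge1$ and $s_{j,l,i}$ for $1\le i<l\le j$. Binary expansion identifies its uniform measure $\mu$ with Lebesgue measure on $[0,1]$, up to null sets. Its characters are the finite products of coordinates. Define

$$
\chi_{j,l}(s)=s_j\prod_{i<l}s_{j,l,i},\qquad f(s)=1+\sum_{j\ge1}\eta_j\sum_{l=1}^j\Big\{e^{-jc_l}\chi_{j,l}(s)+\sum_{i<l}s_{j,l,i}\Big\}.
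$$

Block $j$ has at most $j^2$ terms, and $\sum_jj^2\eta_j<1/2$. Hence $1/2\le f\le3/2$.

Let $Z$ be uniform and let $p_z(s)=f(zs)$, with coordinatewise multiplication. Then $F_1=\mu$. Give $Q$ the density

$$
\alpha(s)=1+\sum_{j\ge1}a_js_j,\qquad a_j=e^{-j-\sqrt j},
$$

which also lies in $[1/2,3/2]$. Let $\mathcal H$ consist of all measurable functions bounded by one.

**The convolution weights.** We claim that, for $j\ge m$,

$$
\eta_j^{2m}e^{-2jc_m}\le w^{*m}(s_j)\le m^22^{m-1}e^{-2jc_m}. \tag{16}
$$

The factorization $s_j=\chi_{j,m}\prod_{i<m}s_{j,m,i}$ gives the lower bound.

For the upper bound, consider any factorization of $s_j$ into $m$ characters occurring in $f$. Some $\chi_{j,l}$ must occur an odd number of times, since no other character contains $s_j$. Each of its $l-1$ auxiliary coordinates can be cancelled only by the character $s_{j,l,i}$ itself. The factorization therefore has at least $l$ factors, so $l\le m$.

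There are at most $m$ choices for $l$ and $m$ choices for the position of $\chi_{j,l}$. Its weight is at most $e^{-2jc_m}$. Each other position contributes at most $\sum_\chi w(\chi)\le2$. This proves (16).

Since $w(s_j)=\eta_j^2e^{-jd_1}$, the numbers $\lambda_{j,m}=\{w(s_j)w^{*m}(s_j)\}^{1/2}$ satisfy

$$
\eta_j^{m+1}e^{-jd_m}\le\lambda_{j,m}\le C_me^{-jd_m}\qquad(j\ge m).
$$

They are also positive for $j<m$, because $w^{*m}\ge w$.

**The modulus.** Let $g\in\mathcal H$ satisfy $\|J_mg\|\le\delta\le1$. By (15), $|\hat g(1)|\lesssim\delta$ and $|\hat g(s_j)|\lesssim\min(1,\delta/\lambda_{j,m})$. Using $\min(1,x)\le x^{1/d_m}$, we get

$$
|\theta(g)|\lesssim\delta+\delta^{1/d_m}\sum_ja_j\lambda_{j,m}^{-1/d_m}\lesssim\delta^{1/d_m}.
$$

The series converges because its terms for $j\ge m$ are at most $e^{-\sqrt j}\eta_j^{-m-1}$.

For the reverse bound, take $g=s_j$ with $j=\lceil d_m^{-1}\log(C/\delta)\rceil$ and $C$ sufficiently large. Then $\|J_mg\|\le\delta$ and $\theta(g)=a_j=\delta^{1/d_m+o(1)}$.

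Theorem 1 now gives $\mathfrak R_{n,K}=K^{-r_n+o(1)}$ and $\mathfrak R_{n,K}=O(K^{-r_n})$. When $r_n=1/2$, the matching lower bound follows from $\omega_m(\delta)\ge\delta\,\omega_m(1)$. ∎

If $r_2=1/4$, then $T^*z_j=\eta_je^{-j}s_j$. Hence $\alpha=T^*q$ for the bounded function $q(z)=1+\sum_je^{-\sqrt j}\eta_j^{-1}z_j$, as stated in Section 3.4.

## Appendix C. Convergence of the Higher-Order Jackknife

*Proof of Theorem 6.* Put $m=n-1$ and $\Psi_{ai}=\bigotimes_{j\ne i}\phi(S_{aj})$. Identify coefficient tensors with the corresponding functions in $L_2(\mu^{\otimes m})$. This identification preserves norms.

**Sampling error.** Let

$$
\hat b=\frac1N\sum_{a,i}Y_{ai}\Psi_{ai},\qquad\widehat M=\frac1N\sum_{a,i}\Psi_{ai}\,\phi(S_{ai})^\top.
$$

For $g\in\mathcal H$, the coefficient vector of $\Pi g$ has norm at most one. Thus

$$
\sup_{g\in\mathcal H}\|\widehat G(g)-\mathbb E\widehat G(g)\|\le\Delta:=\|\hat b-\mathbb E\hat b\|+\|\widehat M-\mathbb E\widehat M\|_F.
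$$

We have $\mathbb E[\|\phi(S)\|^2\mid Z]\le D/\kappa$. Independence across experiments and conditional independence within them give

$$
(\mathbb E\Delta^2)^{1/2}\le2\sqrt{(D/\kappa)^n/K}.
$$

**Approximation error.** Conditional independence gives $\mathbb E\widehat G(g)=\mathbb E[T(h-\Pi g)(Z)\,(\Pi p_Z)^{\otimes m}]$. Therefore

$$
\begin{aligned}
\mathbb E\widehat G(g)-A_m(h-g)={}&\mathbb E\big[\langle p_Z-\Pi p_Z,g\rangle_\mu\,(\Pi p_Z)^{\otimes m}\big]\\
&+\mathbb E\big[T(h-g)(Z)\,\{(\Pi p_Z)^{\otimes m}-p_Z^{\otimes m}\}\big].
\end{aligned}
$$

Use $\|p_z\|_{L_2(\mu)}\le\kappa^{-1/2}$ and telescope the tensor difference. The norm of the right side is at most $(1+2m)\kappa^{-m/2}\varepsilon_D$.

**Conclusion.** Put $\Delta'=\Delta+(1+2m)\kappa^{-m/2}\varepsilon_D$. Then $\|\widehat G(h)\|\le\Delta'$, and approximate optimality of $\hat h$ yields

$$
\|A_m(h-\hat h)\|\le\|\widehat G(\hat h)\|+\Delta'\le2\Delta'+K^{-1/2}.
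$$

By (13), this proves the first claim. Since $(\hat h-h)/2\in\mathcal H$, inequality (6) gives, simultaneously for every $Q$,

$$
|\theta(\hat h)-\theta(h)|\le\omega_m(K^{-1/2})\big\{2+\sqrt K\,\|J_m(\hat h-h)\|\big\}. \tag{17}
$$

The lower bound in Theorem 1 now gives the second claim. ∎

## Appendix D. Proof of Theorem 7

Put $m=n-1$. Index the characters $e^{ikz}$ by $k\in\mathbb Z$, so that $w(k)=|\hat f(k)|^2$.

### D.1 Polynomial decay

If $k_1+\dots+k_m=k$, then some $|k_i|\ge|k|/m$. Hence

$$
w^{*m}(k)\le m\Big(\sup_{|j|\ge|k|/m}w(j)\Big)\Big(\sum_jw(j)\Big)^{m-1}\le Cw(k).
$$

By (14), $\|J_mg\|\le C\|J_1g\|$ for any shift distribution. Together with (5) and (6), this gives $\omega_m\asymp\omega_1$. Theorems 1 and 4 prove (a).

### D.2 Faster than exponential decay

Let $\rho=m^{1-\nu}$. We first show that

$$
w^{*m}(k)=\exp\{-(2c\rho+o(1))|k|^\nu\}. \tag{18}
$$

For the lower bound, split $k$ into $m$ integers differing by at most one. For the upper bound, fix a small $\epsilon>0$ and use

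$$
w(j)\le C_\epsilon\,e^{-2c(1-2\epsilon)|j|^\nu}e^{-2c\epsilon|j|^\nu}.
$$

Convexity gives $\sum_i|k_i|^\nu\ge\rho|k|^\nu$ whenever $\sum_ik_i=k$. This controls the product of the first factors, and the second factors are summable. Letting $\epsilon\downarrow0$ proves (18).

**Upper bound on the modulus.** Take $g\in\mathcal H$ with $\|J_mg\|\le\delta$, and put $t=Tg$. Let $t_L$ be the Fourier truncation of $t$ to $|k|\le L$. Since $|\hat g(k)|\le1$,

$$
\|t-t_L\|_\infty\le\tau_L:=\sum_{|k|>L}|\hat f(k)|=e^{-(c+o(1))L^\nu}.
$$

Write $v_k=\mathbb E[t(Z)e^{ikZ}]$. By (14) and (18),

$$
\Big(\sum_{|k|\le L}|v_k|^2\Big)^{1/2}\le\delta\,e^{(c\rho+o(1))L^\nu}.
$$

The density of $Z$ is bounded above and below, so

$$
\begin{aligned}
\|t_L\|_{L_2(\mu)}^2&\lesssim\mathbb E[t_L(Z)t(Z)]+\mathbb E[t_L(Z)(t_L-t)(Z)]\\
&\lesssim\|t_L\|_{L_2(\mu)}\big\{\delta\,e^{(c\rho+o(1))L^\nu}+\tau_L\big\}.
\end{aligned}
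$$

Also $\|t\|_\infty\le\sqrt{2L+1}\,\|t_L\|_{L_2(\mu)}+\tau_L$. Choosing $c(1+\rho)L^\nu\sim\log(1/\delta)$ gives

$$
\sup\{\|Tg\|_\infty:g\in\mathcal H,\ \|J_mg\|\le\delta\}\le\delta^{1/(1+\rho)+o(1)}. \tag{19}
$$

Since $\theta(g)=Tg(\gamma)$, this bounds $\omega_m(\delta)$ uniformly in $\gamma$.

**Lower bound on the modulus.** Let $\Phi_k$ be the monic orthogonal polynomials for the law of $e^{iZ}$. The Szegő recursion (Simon, 2005, Section 1.5) states that there are numbers $\zeta_k$ with $|\zeta_k|<1$ such that, for $|x|=1$,

$$
\Phi_{k+1}(x)=x\Phi_k(x)-\bar\zeta_k\,x^k\,\overline{\Phi_k(x)},\qquad\mathbb E|\Phi_k(e^{iZ})|^2=\prod_{j<k}(1-|\zeta_j|^2).
$$

Let $a>0$ be a lower bound on the density of $Z$ relative to $\mu$. A monic polynomial has $L_2(\mu)$ norm at least one, so the last product lies in $[a,1]$. Consequently,

$$
|\Phi_k(e^{i\gamma})|\ge\prod_{j<k}(1-|\zeta_j|)\ge2^{-k}a.
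$$

Choose a phase $\varphi$ so that

$$
u(z)=\operatorname{Re}\{e^{i\varphi}e^{-iLz}\Phi_{2L}(e^{iz})\}
$$

has $u(\gamma)=|\Phi_{2L}(e^{i\gamma})|$. This is a real trigonometric polynomial of degree at most $L$, with

$$
u(\gamma)\ge4^{-L}a,\qquad\mathbb E[u(Z)^2]\le1,\qquad\mathbb E[u(Z)e^{ikZ}]=0\quad(|k|<L).
$$

Since $\hat f$ never vanishes, a real trigonometric polynomial $\tilde g$ of degree at most $L$ solves $T\tilde g=u$. The Fourier coefficients of $u$ are bounded by $a^{-1/2}$, so the $C^j$ norm of $\tilde g$ is at most $e^{(c+o(1))L^\nu}$. Thus $g=b_L\tilde g$ belongs to $\mathcal H$ for some $b_L=e^{-(c+o(1))L^\nu}$. Because $\nu>1$,

$$
\theta(g)=b_Lu(\gamma)\ge e^{-(c+o(1))L^\nu}.
$$

Parseval's identity and the upper bound on the density of $Z$ give $\sum_k|\mathbb E[u(Z)e^{ikZ}]|^2\le C$. By (14) and (18),

$$
\|J_mg\|\le Cb_L\sup_{|k|\ge L}w^{*m}(k)^{1/2}\le e^{-(c(1+\rho)+o(1))L^\nu}.
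$$

Fix $\epsilon>0$ and take $c(1+\rho)L^\nu\sim(1+\epsilon)\log(1/\delta)$. Then $\|J_mg\|\le\delta$ for small $\delta$. Letting $\epsilon\downarrow0$ and using (19), we conclude that

$$
\omega_m(\delta)=\delta^{1/(1+\rho)+o(1)}.
$$

Theorem 1 gives the rate in (b).

For the estimator, the trigonometric basis with $D\asymp\log^2K$ has $\varepsilon_D=o(K^{-1/2})$. Take the supremum over $\gamma$ in (17), and apply (19) and the first bound of Theorem 6. This gives the stated bound on $\mathbb E\|T(\hat h-h)\|_\infty^2$.

### D.3 The Gaussian source condition

For wrapped Gaussian noise, $w(k)=e^{-\sigma^2k^2}$. Completing the square gives

$$
w^{*m}(k)=e^{-\sigma^2k^2/m}\sum_{k_1+\dots+k_m=k}\exp\Big\{-\sigma^2\sum_i(k_i-k/m)^2\Big\}.
$$

The sum is finite and positive, and it depends only on $k$ modulo $m$. Hence $w^{*m}\asymp w^{1/m}$.

When $Z$ is uniform, $T^*T$ has eigenvalue $w(k)$ at frequency $k$. By (15),

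$$
\|J_mg\|\asymp\big\|(T^*T)^{(m+1)/(2m)}g\big\|.
$$

Criterion (12) shows that $\mathcal R(J_{n-1}^*)=\mathcal R((T^*T)^{\beta_n})$. Theorem 4 proves (c). ∎
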